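# Hubs Change the Density Correction: Spectral Limits of Scale-Free Geometric Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Laplacian of a geometric graph depends on the density $\rho$ from which its nodes were sampled. In the classical limit, the density enters the energy as $\rho^2$, and dividing by $\rho$ at both ends of each edge removes it. We show that scale-free hubs break this rule. We sample $N$ points from a closed $d$-dimensional manifold, give them independent Pareto radii, and join two points when their distance is at most the larger radius. The degrees have a power-law exponent $\tau>2$. Throughout, the typical radius tends to zero and the average degree grows faster than $\log N$. If $2<\tau<2+2/d$ and no hub has macroscopic radius, the low spectrum converges to that of a second-order operator in which $\rho^2$ is replaced by $\rho^{1+2/(d(\tau-2))}$. The usual correction then fails, even when $\rho$ is known exactly. When macroscopic hubs are present, the limit is nonlocal, and it is random if their expected number converges to a finite positive limit. We also treat degree-normalized Laplacians in the absence of macroscopic hubs, apart from one borderline exponent. In that setting and for $d\ge2$, a normalization by the observed degrees removes the density for every $\tau>2$.

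## 1 Introduction

A geometric graph is obtained by sampling points from a latent space and joining those that are close. Its Laplacian approximates an operator on that space. This fact underlies spectral clustering, diffusion maps, and the transferability of spectral graph neural networks [Levie et al., 2021]. The limit operator also depends on the sampling density, and this dependence must be known before it can be removed.

For graphs with one length scale, the answer is classical. An edge has two endpoints, so the limiting energy is $\int\rho^2|\nabla f|^2$, and each power of $\rho$ can be divided out [Coifman and Lafon, 2006; Hein et al., 2007]. Ting et al. [2010] allow the radius to depend on the location. Spectral convergence was proved by Burago et al. [2014], García Trillos and Slepčev [2018], and García Trillos et al. [2020], among others.

Real networks have hubs. Paolino et al. [2022] therefore proposed the *non-uniform geometric graph*, in which both the density and the radius vary, and two nodes are adjacent if their distance is at most the larger radius. They corrected graph shift operators (GSOs) by the factor $\rho^{-1}$. Their justification is a Monte-Carlo estimate for a fixed model and a fixed signal. It leaves open what happens to the spectrum when the radii shrink and the hubs have the heavy-tailed degrees that motivate the model.

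With independent heavy-tailed radii, the model is the scale-free Gilbert graph of Hirsch [2017]. Recurrence for graphs of this kind has been studied by Gracar et al. [2022] and Bäumler et al. [2026]. Hazra and Malhotra [2025] describe the bulk spectrum of a related model. The homogenization theorems of Flegel et al. [2019] and Faggionato [2023] allow long edges, but require a finite second moment of the jumps. That moment is infinite when $\tau<2+2/d$. In dimension two, this range is $2<\tau<3$, the one usually quoted for real networks. We know of no earlier continuum limit for the low spectrum in this range.

### 1.1 Our Contribution

We determine the spectral limits of non-uniform geometric graphs with Pareto hubs on closed manifolds, when the typical radius vanishes and the average degree is $\gg\log N$.

1. **An anomalous law.** For $2<\tau<2+2/d$ and without macroscopic hubs, the limit is local, but the density appears with the exponent $1+2/(d(\tau-2))$ instead of $2$. For $\tau>2+2/d$, the classical exponent returns (Theorem 1).
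2. **Two nonlocal phases.** For $2<\tau<2+2/d$, increasing the degree leads first to a random nonlocal limit and then to a deterministic one (Theorem 2).
3. **The right correction.** Without macroscopic hubs, the Monte-Carlo correction leaves a power of $\rho$ behind throughout the anomalous phase (Corollary 1). For $d\ge2$, an operator computed from the graph alone removes the density for every $\tau>2$ (Corollary 2).

We do not treat the borderline exponent between the classical and anomalous phases, and we give no rates.

The proofs use several known ideas. The variational criterion follows Kuwae and Shioya [2003] and García Trillos and Slepčev [2018]. The projection formula for the effective constant, oscillating test functions, and test functions that are constant on inclusions are standard in homogenization [Jikov et al., 1994]. Our bound on shortcuts through large balls is a simple case of the greedy-path estimates of Gouéré and Marchand [2008] and Gouéré and Théret [2017]. The main new step is a two-sided comparison between the graph and an exactly scalable random energy carried by its hubs.

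## 2 Scale-Free Geometric Models

In this section, we define the graphs and their GSOs and state the limit theorems. All proofs are in Appendix A.

### 2.1 Geometric Graphs with Scale-Free Hubs

Let $\mathcal S$ be a compact connected smooth Riemannian manifold without boundary, of dimension $d\ge1$, with volume element $dx$. Let $\rho$ be a continuous positive probability density, and let $\alpha$ be a continuous positive function. Fix $s>0$ and put $\gamma=d+s$.

**Definition 1.** Draw $x_1,\dots,x_N$ from $\rho\,dx$ and marks $W_1,\dots,W_N$ with $\mathbb P(W_i>t)=t^{-\gamma}$ for $t\ge1$, all independently. Node $i$ has radius $R_i=\varepsilon\alpha(x_i)W_i$. The *geometric graph with scale-free hubs* has adjacency matrix
$$A_{ij}=\mathbf 1\{\operatorname{dist}(x_i,x_j)\le\max(R_i,R_j)\},\qquad i\ne j .$$

We write
$$k=N\varepsilon^d,\qquad H=N\varepsilon^\gamma=k\varepsilon^s,\qquad q=\rho\alpha^d,$$
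and we always assume that
$$\varepsilon\to0,\qquad k/\log N\to\infty .$$

The degree of node $i$ is of order $kW_i^d$ as long as $R_i$ is bounded. Hence $k$ is the order of the average degree, and the power-law exponent is $\tau=2+s/d$. The expected number of nodes with macroscopic radius is of order $H$. The condition $H\to0$ is equivalent to $k=o(N^{s/\gamma})$, so it covers all polylogarithmic degrees allowed above.

### 2.2 Graph Shift Operators and Their Energies

Given positive node weights $\beta_i$ and masses $m_i$, define
$$(\mathbf Lf)_i=\frac1{m_i}\sum_jA_{ij}\beta_i\beta_j(f_i-f_j),\qquad \langle f,g\rangle_m=\frac1N\sum_im_if_ig_i .$$
The operator $\mathbf L$ is self-adjoint for this inner product, and its energy is
$$Q(f)=\langle f,\mathbf Lf\rangle_m=\frac1N\sum_{i<j}A_{ij}\beta_i\beta_j(f_i-f_j)^2 .$$

**Definition 2.** We call $\mathbf L$ a *weighted GSO with damping exponent* $b\ge0$ if the following hold.

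1. There are continuous positive functions $w$ on $\mathcal S$ and $\omega$ on $[1,\infty)$, with $t^b\omega(t)\to1$ as $t\to\infty$, such that $\max_i|\beta_i/(w(x_i)\omega(W_i))-1|\to0$ in probability.
2. For some constants $c,C>0$, with probability tending to one, $c\beta_i\le m_i\le C\beta_i\deg(i)/k$ for all $i$.
3. The measure $N^{-1}\sum_im_i\delta_{x_i}$ converges weakly in probability to $m(x)\,dx$, with $m$ continuous and positive.

The combinatorial Laplacian has $b=0$. Normalizing by degrees damps the hubs and gives $b>0$. Eigenvalues $\lambda_1\le\lambda_2\le\cdots$ are counted with multiplicity, and continuous functions are identified with their samples.

### 2.3 The Local Limit

**Theorem 1.** *Let $\mathbf L$ be a weighted GSO with $s+b\ne2$. If $s+b<2$, assume also that $H\to0$. Put*
$$\kappa=\max\Big\{1,\frac{2-b}{s}\Big\},\qquad \Lambda_N=\varepsilon^2k^\kappa,\qquad K=w^2\rho\,\alpha^2q^\kappa .$$
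*There is a constant $\sigma\in(0,\infty)$, depending only on $d$, $s$ and $\omega$, such that the operator*
$$\mathcal Lf=-\sigma\,m^{-1}\operatorname{div}(K\nabla f)$$
*on $L^2(m\,dx)$ has the following properties.*

1. *For every $j$, $\lambda_j(\mathbf L)/\Lambda_N\to\lambda_j(\mathcal L)$ in probability.*
2. *For every continuous compactly supported filter $F$ and every continuous signal $u$, $\|F(\mathbf L/\Lambda_N)u-F(\mathcal L)u\|_m\to0$ in probability.*

The eigenfunctions of $\mathcal L$ are continuous by the De Giorgi–Nash theorem, so $F(\mathcal L)u$ can be sampled. For $\alpha=w=1$ and $b=0$, the coefficient is
$$K=\rho^2\quad\text{if }\tau>2+2/d,\qquad\qquad K=\rho^{1+2/(d(\tau-2))}\quad\text{if }2<\tau<2+2/d .$$

The following heuristic explains the exponent when $b=0$. A point is covered by about $kq(\varepsilon/t)^s$ balls of radius comparable to $t$. For $s<2$, larger balls conduct better, up to the scale $r=\varepsilon(kq)^{1/s}$ at which the balls stop covering the space. Balls much larger than $r$ are isolated, and a signal can avoid their cost by being constant on each of them. Thus each node conducts over a distance $r$, and the conductivity is $\rho r^2\propto\rho\,\alpha^2q^{2/s}$.

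### 2.4 The Nonlocal Limits

The remaining phases are described by an energy that involves only the hubs. Put
$$\bar\omega=\mathbb E\,\omega(W),\qquad \mu=\bar\omega\,w\rho\,dx,\qquad \operatorname{Var}(f;B)=\min_{c\in\mathbb R}\int_B(f-c)^2\,d\mu .$$

**Definition 3.** Let $\pi_\infty=\rho(z)\alpha(z)^\gamma\,\gamma R^{-\gamma-1}\,dz\,dR$ on $\mathcal S\times(0,\infty)$. For $0<H<\infty$, let $\pi_H$ be $H^{-1}$ times a Poisson process of intensity $H\pi_\infty$. We regard its points as balls and call it a *soup*. For $H\in(0,\infty]$, the *hub energy* is
$$\mathcal E_H(f)=\int w(z)\alpha(z)^bR^{-b}\operatorname{Var}\big(f;B(z,R)\big)\,d\pi_H(z,R),$$
with domain consisting of all $f\in L^2$ for which it is finite.

**Theorem 2.** *Let $\mathbf L$ be a weighted GSO with $s+b<2$, and let $H\to H_0\in(0,\infty]$. Then the form $\mathcal E_{H_0}$ on $L^2(m\,dx)$ almost surely has discrete spectrum. Any finite collection of the variables $\lambda_j(\mathbf L)/(\varepsilon^bH)$ converges jointly in distribution to the corresponding eigenvalues of $\mathcal E_{H_0}$.*

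For $H_0=\infty$, the limit is deterministic. For $H_0<\infty$, it is not: with positive probability many balls cover all of $\mathcal S$, so the second eigenvalue is an unbounded random variable.

## 3 Correcting the Sampling Density

We now apply Theorem 1 to the GSOs of Paolino et al. [2022, Def. 4]. Let $\varrho$ be the continuous positive function used in place of the density. The choice $\varrho=1$ means no correction, and $\varrho=\rho$ means exact Monte-Carlo correction. For $a\ge0$ and $0\le a'\le1$, put
$$\mathsf d_i=\frac1k\sum_j\frac{A_{ij}}{\varrho(x_j)},\qquad(\mathbf L^{a,a'}_\varrho f)_i=\mathsf d_i^{-a'}\sum_j\frac{A_{ij}}{\varrho(x_j)}\,\mathsf d_j^{-a}(f_i-f_j).$$
Up to a scalar factor, this is their operator with $m^{(1)}=m^{(3)}=x^{-a'}$ and $m^{(2)}=m^{(4)}=x^{-a}$.

The pair $(a,a')=(0,0)$ gives the combinatorial Laplacian. The pair $(0,1)$ gives the random-walk Laplacian, which is similar to the symmetric and right normalized ones. The pair $(\frac12,\frac12)$ gives the new Laplacian proposed in their Appendix C.

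**Proposition 1.** *If $H\to0$, then $\mathbf L^{a,a'}_\varrho$ is a weighted GSO with $b=da$. If also $s+da\neq2$, its limit in Theorem 1 has, up to constant factors,*
$$K=\varrho^{2a-2}\rho\,\alpha^2q^{\kappa-2a},\qquad m=\frac\rho\varrho\Big(\frac q\varrho\Big)^{a'-a}.$$

The two corollaries follow by substitution.

**Corollary 1.** *Let $H\to0$, $\alpha=1$ and $s+da\ne2$. The exactly corrected operator $\mathbf L^{a,a'}_\rho$ converges, in the sense of Theorem 1, to a multiple of $-\operatorname{div}(\rho^{\kappa-1}\nabla)$. For non-constant $\rho$, this is a multiple of the Laplace–Beltrami operator if and only if $s+da>2$.*

This does not contradict the Monte-Carlo estimate of Paolino et al., in which the radius law is fixed and $H\to\infty$. Indeed, for $b=0$, $\alpha=1$ and $w=1/\rho$, the energy $\mathcal E_\infty$ does not depend on $\rho$.

**Corollary 2.** *Let $H\to0$ and $\gamma\ne2$. Put $a=1$ if $\gamma>2$, which always holds for $d\ge2$. Put $a=\tau/(2\tau-3)$ if $\gamma<2$, that is, if $d=1$ and $\tau<3$. Then, for every $\rho$, the operator $\mathbf L_1^{a,a-1}$ converges in the sense of Theorem 1 to a multiple of the Laplace–Beltrami operator of the metric whose lengths are those of $\mathcal S$ divided by $\alpha$. The multiple does not depend on $\rho$.*

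For $d\geq 2$, this operator is a multiple of $f\mapsto\sum_jA_{ij}(f_i-f_j)/\deg(j)$. Its edge weights are those of Coifman and Lafon [2006], and it requires no knowledge of $\rho$ or $\tau$. Thus the observed degrees give a correct limit where the true density does not. The degrees also damp the hubs, and the density does not.

**Example 1.** Take $d=2$, $\alpha=1$ and $H\to0$. The table lists the coefficient $K$.

| Normalization | $\tau>3$, $\varrho=1$ | $\tau>3$, $\varrho=\rho$ | $\tau=9/4$, $\varrho=1$ | $\tau=9/4$, $\varrho=\rho$ |
|---|---|---|---|---|
| $a=0$ | $\rho^2$ | $1$ | $\rho^5$ | $\rho^3$ |
| $a=1/2$ | $\rho$ | $1$ | $\rho^2$ | $\rho$ |
| $a=1$ | $1$ | $1$ | $1$ | $1$ |

## Conclusions

In a geometric graph with Pareto hubs, the distortion caused by non-uniform sampling depends on the degree exponent. For $\tau<2+2/d$ and without macroscopic hubs, the density also sets the scale of the hubs that carry the current, and counting the endpoints of an edge gives the wrong correction. The borderline $s+b=2$, graphs of bounded average degree, and rates of convergence are not covered here.

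## A Proofs

The constants $c,C$ do not depend on $N$. We write $\|\cdot\|$ for the norm of $L^2(\mu)$, $v_d$ for the volume of the Euclidean unit ball, and "whp" for "with probability tending to one". We use that
$$\operatorname{Var}(f;B)=\frac1{2\mu(B)}\iint_{B\times B}(f(x)-f(y))^2\,d\mu\,d\mu,$$
and that this quantity increases with $B$ and with $\mu$.

Replacing $\beta_i$ by $w(x_i)\omega(W_i)$ changes $Q$ by a factor $1+o(1)$, uniformly in the signal. We make this replacement when estimating $Q$. In particular, $\beta_i\le C$.

Each proof uses countably many statements of convergence in probability. Every subsequence has a further subsequence along which they all hold almost surely, and it suffices to argue along such a subsequence. We do so without further comment. Auxiliary soups are built on an extension of the probability space.

### A.1 Counting Estimates and a Convergence Criterion

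Choose $T\to\infty$ so slowly that $T^2\varepsilon\to0$ and $kT^{-2s}/\log N\to\infty$. A node is a *hub* if $R_i>T\varepsilon$, and *ordinary* otherwise. Let $O=\{i:W_i\le2\}$.

We say that a measure on balls is:

- *rich at scale $t$* if, for every $z$, the balls with center in $B(z,t)$ and radius in $(10t,20t]$ have mass at least $ct^{-s}$;
- *tame at scale $t$* if, for every $z$, the balls of radius greater than $t$ that meet $B(z,t)$ have mass at most $Ct^{-s}$.

The measure $\pi_\infty$ has both properties for $t\le1$. By Chernoff's bound and a union bound over a $t/2$-net, $\pi_H$ fails one of them with probability at most
$$Ct^{-d}\exp(-cHt^{-s}).\tag{1}$$
The same bound holds for tameness of the graph's own measure $H^{-1}\sum_i\delta_{(x_i,R_i)}$. Since $Ht^{-s}=k(\varepsilon/t)^s$, whp these properties hold at all dyadic scales $t\le T^2\varepsilon$.

A *class* $\mathcal C$ is the set of all nodes, the set of ordinary nodes, or the set of nodes with marks in a fixed nondegenerate interval $I$. Put $\omega_{\mathcal C}=\bar\omega$ in the first two cases and $\omega_{\mathcal C}=\mathbb E[\omega(W)\mathbf 1_{W\in I}]$ in the third.

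**Lemma 1.** *Whp, every ball of radius $t\ge\varepsilon\min\alpha$ contains at most $CN\min(t,1)^d$ nodes and at least $cN\min(t,1)^d$ nodes of $O$. For each class, whp there is a partition $(U_j)_{j\in\mathcal C}$ of $\mathcal S$ such that, uniformly in $j$,*
$$U_j\subset B(x_j,o(\varepsilon)),\qquad\mu(U_j)=(1+o(1))\frac{\bar\omega}{\omega_{\mathcal C}}\frac{\beta_j}N .$$

*Proof.* Let $\eta\to0$ so slowly that $k\eta^{d+2}/\log N\to\infty$. Take the Voronoi cells of a maximal $\eta\varepsilon$-separated set. By Chernoff's bound, whp the number of nodes of the class in each cell, and the sum of their weights $\beta_j$, are $1+O(\eta)$ times their expectations. This gives the counts. To get the partition, divide each cell among its nodes in proportion to $\beta_j$. ∎

For a signal $f$, let $f^{\mathcal C}$ be the function equal to $f_j$ on $U_j$. We write $\bar f$ when $\mathcal C$ is the class of ordinary nodes. Whp, for all $f$,
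$$c\|f^{\mathcal C}\|^2\le\|f\|_m^2\le C\|f^O\|^2+CQ(f)/k,\qquad\|f^O\|\le C\|\bar f\|.\tag{2}$$
The first and last inequalities are immediate. For the middle one, Lemma 1 and tameness give $\deg(i)\le CN\min(R_i,1)^d$. Hence at least $c\deg(i)$ neighbors of $i$ lie in $O$, and nodes of $O$ have degree at most $Ck$. Therefore
$$\sum_i\beta_i\deg(i)f_i^2\le C\sum_i\sum_{l\in O}A_{il}\beta_i\big(f_l^2+(f_i-f_l)^2\big)\le Ck\sum_{l\in O}f_l^2+CNQ(f).$$

Let $\Lambda_N=o(k)$ be a scale. This holds for the scales in both theorems. We write $f^N\to f$ if $\bar f^N\to f$ in $L^2$ and $Q(f^N)=O(\Lambda_N)$.

Every Lipschitz function $\varphi$ has $Q(\varphi)=o(k)$, because
$$\mathbb EQ(\varphi)\le Ck\operatorname{Lip}(\varphi)^2\,\mathbb E\big[W^d\min(\varepsilon W,1)^2\big].$$
Applying (2) to $f^N-\varphi$ and approximating $f$ by $\varphi$ gives the following facts when $Q(f^N)=O(\Lambda_N)$.

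- Convergence of $\bar f^N$ is equivalent to that of $(f^N)^O$, and it implies convergence of $(f^N)^{\mathcal C}$ to the same limit for every class.
- If $f^N\to f$ and $g^N\to g$, then $\langle f^N,g^N\rangle_m\to\int fg\,m\,dx$.
- If $f^N\to f$ and $f$ is continuous, then $\|f^N-f\|_m\to0$.

**Lemma 2.** *Let $\mathcal F$ be a closed nonnegative form on $L^2(m\,dx)$ with discrete spectrum. Suppose that:*

- **(C)** *every sequence with $\|f^N\|_m^2+Q(f^N)/\Lambda_N$ bounded has a convergent subsequence;*
- **(L)** *$f^N\to f$ along a subsequence implies $\liminf Q(f^N)/\Lambda_N\ge\mathcal F(f)$ along it;*
- **(U)** *for each $f$ in a form-dense set and each $\eta>0$, some $f^N\to f$ has $\limsup Q(f^N)/\Lambda_N\le\mathcal F(f)+\eta$.*

*Then the eigenvalues of $\mathbf L/\Lambda_N$ converge to those of $\mathcal F$. If the eigenfunctions of $\mathcal F$ are continuous, filters converge as in Theorem 1.*

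*Proof.* A diagonal argument gives, for every $f$ in the domain, a *recovery sequence* $f^N\to f$ with $Q(f^N)/\Lambda_N\to\mathcal F(f)$. If $g^N\to g$, apply (L) to $f^N+tg^N$ and let $t\to0^\pm$. This gives
$$Q(f^N,g^N)/\Lambda_N\to\mathcal F(f,g).\tag{3}$$
Recovery sequences of the first $j$ eigenfunctions and the min-max principle give $\limsup\lambda_j(\mathbf L)/\Lambda_N\le\lambda_j(\mathcal F)$.

By (C), the first $j$ eigenvectors converge along a subsequence to an orthonormal system. By (L) and the min-max principle, $\liminf\lambda_j(\mathbf L)/\Lambda_N\ge\lambda_j(\mathcal F)$. By (3), the limits are eigenfunctions. Finally, the eigenvector expansion of $F(\mathbf L/\Lambda_N)u$ has boundedly many nonzero terms, and each of them converges. ∎

We also need a smoothing operator. Let $Z_t$ be a maximal $t$-separated set. Take a partition of unity $(\phi_z)_{z\in Z_t}$, with $\phi_z$ supported in $B(z,2t)$ and $C/t$-Lipschitz. Writing $f_B$ for the $\mu$-mean of $f$ on $B$, define
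$$P_tf=\sum_z\phi_zf_{B(z,2t)},\qquad V_t(f)=\sum_z\operatorname{Var}(f;B(z,6t)).$$
On $B(z,t)$, only means over balls inside $B(z,6t)$ occur. Hence
$$|P_tf-f_{B(z,6t)}|^2+t^2|\nabla P_tf|^2\le Ct^{-d}\operatorname{Var}(f;B(z,6t))\quad\text{on }B(z,t).\tag{4}$$
Summing over $z$ gives
$$\|f-P_tf\|^2+t^{d+2}\sum_z\sup_{B(z,3t)}|\nabla P_tf|^2\le CV_t(f).\tag{5}$$

### A.2 The Classical Phase

*Proof of Theorem 1 for $s+b>2$.* Here $\Lambda_N=\varepsilon^2k$. With $W,W'$ independent marks, put
$$\sigma=\frac{v_d}{2(d+2)}\,\mathbb E\big[\omega(W)\omega(W')\max(W,W')^{d+2}\big],\qquad\mathcal F(f)=\sigma\int K|\nabla f|^2dx .$$
The constant is finite because $s+b>2$.

**(U).** For smooth $f$, dominated convergence gives $\mathbb EQ(f)/\Lambda_N\to\mathcal F(f)$. Edges with a mark above $M$ contribute an expectation that tends to zero as $M\to\infty$, uniformly in $N$. The remaining normalized sum is a U-statistic of variance $O_M(1/N)$. Thus $Q(f)/\Lambda_N\to\mathcal F(f)$ in probability.

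**(C).** Take $t=\varepsilon\min\alpha/14$. Any two nodes of $O$ whose sets $U_j$ meet the same ball $B(z,6t)$ are adjacent. So $V_t(f^O)\le CQ(f)/k=O(\varepsilon^2)$. By (5), $f^O$ is within $O(\varepsilon)$ in $L^2$ of a bounded sequence in $H^1$. Rellich's theorem applies.

**(L).** Split $[1,M]$ into intervals $I_l$ with left endpoints $t_l$. Let $f^l$ and $\omega_l$ be the interpolation and the constant of the corresponding class. For fixed $\eta>0$, Lemma 1 gives
$$\frac{Q(f^N)}{\Lambda_N}\ge\frac{1-o(1)}2\sum_{l,l'}\omega_l\omega_{l'}\int w^2\rho^2\int_{|v|\le(1-\eta)\alpha(x)\max(t_l,t_{l'})}\Big(\frac{f^{l'}(\exp_x\varepsilon v)-f^l(x)}\varepsilon\Big)^2dv\,dx .$$
Replacing the difference quotient by its odd part in $v$ decreases the integral. The odd part is
$$\frac{f^{l'}(\exp_x\varepsilon v)-f^{l'}(\exp_x(-\varepsilon v))}{2\varepsilon}.$$
It converges to $df_x(v)$ in distributions on the tangent bundle. Indeed, $f^{l'}\to f$ in $L^2$, and the difference can be moved onto a test function because the geodesic flow preserves $dv\,dx$. Apply weak lower semicontinuity. Then refine the intervals, and let $\eta\to0$ and $M\to\infty$. This proves (L), and Lemma 2 concludes. ∎

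### A.3 From the Graph to the Hub Energy

From here through Section A.6, $s+b<2$. For a hub energy $\mathcal E$ with measure $\pi$, let $\mathcal E^{>t}$ be the contribution of radii greater than $t$. Let $\mathcal E^{(t)}$ be the contribution of radii in $(10t,20t]$.

**Lemma 3.** *Let $t$ be dyadic. Suppose that $\pi$ is rich at scale $t$ and tame at all dyadic scales up to $t$. Then, for all $f,h\in L^2$,*
$$t^{-s-b}V_t(f)\le C\mathcal E^{(t)}(f),\tag{6}$$
$$\int_{R\le t}R^{d+2-b}\sup_{B(z,R)}|\nabla P_tf|^2\,d\pi\le Ct^{-s-b}V_t(f),\tag{7}$$
$$\int_{R>t}R^{-b}\int_{B(z,R)}h^2\,d\mu\,d\pi\le Ct^{-s-b}\|h\|^2,\tag{8}$$
$$\mathcal E(P_tf)^{1/2}\le\mathcal E^{>t}(f)^{1/2}+C\mathcal E^{(t)}(f)^{1/2}.\tag{9}$$
*Inequality (6) uses only richness. Inequalities (7) and (8) use only tameness.*

*Proof.* Each ball counted in the definition of richness contains $B(z,6t)$, and it is counted for boundedly many $z\in Z_t$. This gives (6).

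For dyadic $t'<t$, the balls with center in $B(z,t)$ and radius in $(t',2t']$ have mass at most $C(t/t')^dt'^{-s}$. Since $\sum_{t'<t}t'^{2-s-b}\le Ct^{2-s-b}$, inequality (7) follows from (5). Inequality (8) is tameness at scale $t$.

For (9), bound the balls of radius at most $t$ by (7). On the other balls, use the triangle inequality and (8) with $h=f-P_tf$. Then apply (5) and (6). ∎

**Lemma 4.** *The graph can be coupled with hub energies $\mathcal E_-$ and $\mathcal E_+$, with parameters $H(1-1/T)^\gamma$ and $H(1+1/T)^\gamma$, so that whp the following hold. The error terms are uniform in $f$ and $g$.*

1. *For every signal $f$, there is a Lipschitz function $g$ with*
$$\varepsilon^bH\,\mathcal E_-(g)\le(1+o(1))Q(f),\qquad\|g-\bar f\|^2\le o(1)\,\frac{Q(f)}{\varepsilon^bH}.$$
2. *For every Lipschitz function $g$, there is a signal $f$ with*
$$Q(f)\le(1+o(1))\,\varepsilon^bH\,\mathcal E_+(g),\qquad\|\bar f-g\|^2\le o(1)\,\mathcal E_+(g).$$

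*Proof.* Each node is a hub with probability $p=O(T^{-\gamma})$. The total variation distance between $\mathrm{Bin}(N,p)$ and $\mathrm{Poi}(Np)$ is at most $p$ [Barbour and Hall, 1984]. So whp the hubs coincide with the balls of radius greater than $T\varepsilon$ in a soup with parameter $H$.

Multiply all radii of this soup by $1\pm1/T$ to obtain the soups of $\mathcal E_\pm$. For a hub $i$, write $B_i=B(x_i,R_i)$, and let $B_i^\pm$ be the rescaled balls. Since $R_i/T>\varepsilon$, the union of the sets $U_j$ with $x_j\in B_i$ lies between $B_i^-$ and $B_i^+$. Moreover,
$$\beta_i=(1+o(1))\,\varepsilon^bw(x_i)\alpha(x_i)^bR_i^{-b}.$$

Let $\mathcal T$ be the set of dyadic numbers in $[T\varepsilon,T^2\varepsilon]$. Its size tends to infinity. Lemma 3 applies to both soups at every $t\in\mathcal T$, and the intervals $(10t,20t]$ are disjoint.

*Part 1.* Keeping only the edges between hubs and ordinary nodes gives
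$$\varepsilon^bH\,\mathcal E_-^{>T\varepsilon}(\bar f)\le(1+o(1))Q(f).$$
Choose $t\in\mathcal T$ with $\mathcal E_-^{(t)}(\bar f)\le\mathcal E_-^{>T\varepsilon}(\bar f)/|\mathcal T|$, and put $g=P_t\bar f$. The two claims follow from (9), (5) and (6).

*Part 2.* Choose $t\in\mathcal T$ with $\mathcal E_+^{(t)}(g)\le\mathcal E_+(g)/|\mathcal T|$. By (6), $t^{-s-b}V_t(g)=o(1)\,\mathcal E_+(g)$. Define
$$f_i=(P_tg)(x_i)\quad\text{if }R_i\le t,\qquad\qquad f_i=g_{B_i^+}\quad\text{if }R_i>t .$$
Let $\hat g$ be the interpolation of the samples of $P_tg$ for the class of all nodes. By (5),
$$\|\bar f-g\|^2+\|\hat g-g\|^2\le CV_t(g).$$
This proves the norm estimate. To bound $Q(f)$, label each edge so that $R_j\le R_i$. Then $x_j\in B_i$, and there are three cases.

*Edges with $R_i\le t$.* By Lemma 1, node $i$ contributes at most $C\varepsilon^bR_i^{d+2-b}\sup_{B_i}|\nabla P_tg|^2$. By (7) for the graph's own measure, the total is $o(1)\,\varepsilon^bH\mathcal E_+(g)$.

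*Edges with $R_j\le t<R_i$.* These contribute at most
$$(1+o(1))\sum_{R_i>t}\beta_i\int_{B_i^+}(\hat g-f_i)^2\,d\mu .$$
By the triangle inequality and (8) with $h=\hat g-g$, this is at most $(1+o(1))\,\varepsilon^bH\mathcal E_+(g)$.

*Edges with $R_j>t$.* The set $B_i^+\cap B_j^+$ contains a ball of radius $t/2$. Hence
$$(f_i-f_j)^2\le Ct^{-d}\int_{B_i^+\cap B_j^+}\big((g-f_i)^2+(g-f_j)^2\big)\,d\mu .$$
Each point lies in at most $CHt^{-s}$ of these balls, and $\beta_i\beta_j\le C\min(\beta_i,\beta_j)$. So these edges contribute at most
$$CN^{-1}Ht^{-\gamma}\sum_{R_i>t}\beta_i\operatorname{Var}(g;B_i^+)\le C(\varepsilon/t)^\gamma\,\varepsilon^bH\,\mathcal E_+(g).$$
This is negligible because $t\ge T\varepsilon$. ∎

In both theorems, $\Lambda_N=O(\varepsilon^bH)$. By Lemma 4, it now suffices to prove (C), (L) and (U) for the energies $(\varepsilon^bH/\Lambda_N)\,\mathcal E_H$ on Lipschitz functions, with convergence in $L^2$. The replacement of $H$ by $(1+o(1))H$ does not affect the limits below.

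### A.4 The Nonlocal Phases

*Proof of Theorem 2.* Here $\Lambda_N=\varepsilon^bH$. If $H_0<\infty$, we obtain all soups from a single $\pi_{H_0}$ by multiplying the radii by factors that tend to one.

By (1), the soups are eventually rich at every sufficiently small dyadic scale, with a threshold that does not depend on $N$. For $H_0<\infty$, this follows from the Borel–Cantelli lemma, applied with $(11t,19t]$ in place of $(10t,20t]$. Likewise, $\pi_{H_0}$ is rich and tame at all small dyadic scales.

By (5) and (6),
$$\|g-P_tg\|^2\le Ct^{s+b}\mathcal E_H(g).$$
Since $P_t$ has finite rank, this proves (C). The same inequality shows that the closed form $\mathcal E_{H_0}$ has discrete spectrum.

For fixed $\delta>0$, the forms $\mathcal E_H^{>\delta}$ are uniformly bounded on $L^2$ and converge pointwise to $\mathcal E_{H_0}^{>\delta}$. For $H_0=\infty$, this is the law of large numbers on a countable dense set. For $H_0<\infty$, it is the convergence of finitely many balls. Letting $\delta\to0$ proves (L).

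For Lipschitz $g$, the integrand of $\mathcal E_H(g)$ is at most $CR^{-b}\min(R,1)^{d+2}$, which is $\pi_\infty$-integrable. The law of large numbers, or dominated convergence if $H_0<\infty$, gives $\mathcal E_H(g)\to\mathcal E_{H_0}(g)$.

It remains to find a form-dense set of Lipschitz functions. If $\mathcal E_{H_0}(f)<\infty$, then $\mathcal E_{H_0}^{(t)}(f)\to0$ as $t\to0$. So $P_tf\to f$ in $L^2$, and (9) gives $\limsup\mathcal E_{H_0}(P_tf)\le\mathcal E_{H_0}(f)$. Hence $P_tf\to f$ in the form norm. These functions lie in countably many finite-dimensional spaces of Lipschitz functions. This proves (U), and Lemma 2 concludes. ∎

### A.5 Homogenization of the Euclidean Soup

Let $\Pi$ be a Poisson process of balls in $\mathbb R^d$ with intensity $\gamma R^{-\gamma-1}\,dz\,dR$. A ball $B$ has center $z_B$ and radius $R_B$. In this subsection, means and integrals use Lebesgue measure.

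Consider families $\xi=(\xi_B)_{B\in\Pi}$, where $\xi_B\in L^2(B)$ has mean zero, that depend measurably on $\Pi$ and commute with translations. Those of finite norm form a Hilbert space with inner product
$$\langle\xi,\xi'\rangle=\mathbb E\sum_{z_B\in[0,1]^d}R_B^{-b}\int_B\xi_B\xi_B' .$$
For a function $g$, put $(Dg)_B=g-g_B$.

A random function $g$ is *admissible with slope* $p\in\mathbb R^d$ if it satisfies three conditions:

- $g(x)=p\cdot x+\chi(\Pi-x)$ for some measurable $\chi$;
- $g$ has a deterministic Lipschitz bound;
- $\langle Dg,Dg\rangle<\infty$.

The linear function itself has infinite energy when $p\ne0$, because of the large balls. The next lemma removes this obstacle.

**Lemma 5.** *Every $p$ is the slope of an admissible function.*

*Proof.* Call a ball *large* if its radius exceeds $2^{j_0}$, with $j_0$ to be chosen. Say that it has *type* $j$ if its radius is in $(2^j,2^{j+1}]$. Fix $\theta\in(1,\gamma/d)$.

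An ordered tuple of $n$ distinct balls of type $j$ is *short* if the polygon from $0$ through their centers has length at most $n2^{\theta j}$. The expected number of short $n$-tuples of type $j$ is at most
$$e^n\Big(2^{-\gamma j}\int\exp(-2^{-\theta j}|x|)\,dx\Big)^n=\big(C2^{(\theta d-\gamma)j}\big)^n .$$
Choose $j_0$ so that this is summable over $n\ge1$ and $j\ge j_0$, and so that $\sum_{j\ge j_0}2^{j+1-\theta j}\le1/4$. Almost surely, there are only finitely many short tuples. Let $Y<\infty$ be the sum of the radii of the balls that occur in them.

Take any sequence of distinct large balls whose polygon has length $\ell$. Its balls of type $j$ either form a short tuple or number at most $2^{-\theta j}\ell$. Hence
$$\sum R_B\le\ell/4+Y.\tag{10}$$

Let $\mathfrak d(x,y)$ be the infimum, over chains of distinct large balls leading from $x$ to $y$, of the sum of the gaps between consecutive sets. The empty chain is allowed. This is a pseudometric bounded by $|x-y|$, and it vanishes on each large ball.

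For a chain from $0$ to $y$ with total gap $G$, both $\ell$ and $|y|$ are at most $G+2\sum R_B$. By (10), $|y|\le2G+4Y$. Thus $\mathfrak d(0,y)\ge|y|/2-2Y$, and
$$g(x)=\inf_y\{p\cdot y+2|p|\,\mathfrak d(x,y)\}$$
is finite. This function is $2|p|$-Lipschitz, has the required covariance, and is constant on every large ball. Therefore
$$\langle Dg,Dg\rangle\le C|p|^2\int_0^{2^{j_0}}R^{1-s-b}\,dR<\infty. \qquad ∎$$

Let $J_p$ be the projection of $Dg$ onto the orthogonal complement of $\{Dh:h\text{ admissible with slope }0\}$, where $g$ is any admissible function of slope $p$. It does not depend on the choice of $g$, and it is linear in $p$.

The quadratic form $\langle J_p,J_p\rangle=\inf_g\langle Dg,Dg\rangle$ is rotation invariant. So there is a constant $\sigma_0\in[0,\infty)$ such that
$$\langle J_p,J_{p'}\rangle=\langle J_p,Dg\rangle=\sigma_0\,p\cdot p'\qquad\text{for every admissible $g$ of slope }p'.\tag{11}$$

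**Lemma 6.** *Almost surely, every compactly supported Lipschitz function $\varphi$ satisfies*
$$\sum_BR_B^{-b}\int_BJ_{p,B}\,\varphi=0 .$$

*Proof.* Fix $\varphi$ and a bounded measurable function $\Phi$ of $\Pi$. The function $h(x)=\int\Phi(\Pi-y)\varphi(x-y)\,dy$ is bounded and Lipschitz. It is admissible with slope $0$, because
$$\int_0^\infty R^{d-b}\min(R,1)^2R^{-\gamma-1}\,dR<\infty.\tag{12}$$
Fubini's theorem and stationarity give
$$0=\langle J_p,Dh\rangle=\mathbb E\Big[\Phi(\Pi)\sum_BR_B^{-b}\int_BJ_{p,B}\,\varphi\Big].$$
Absolute integrability follows from (12), the Cauchy–Schwarz inequality, and the bound
$$\int\Big|\int_BJ_{p,B}(x)\varphi(x-y)\,dx\Big|\,dy\le CR_B^{d/2}\min(R_B,1)\,\|J_{p,B}\|_{L^2(B)} .$$
Since $\Phi$ is arbitrary, the identity holds almost surely for this $\varphi$. Every $\varphi$ is a uniform limit from a fixed countable family, with bounded supports and Lipschitz constants. Dominated convergence extends the identity to all $\varphi$. ∎

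The dilated process $r\Pi$ has intensity $r^s\gamma R^{-\gamma-1}\,dz\,dR$. For its balls, put
$$[\xi,\xi']_B=r^{b-2}R_B^{-b}\int_B\xi\xi',\qquad\xi^r_{B}(x)=r\,\xi_{B/r}(x/r).$$
As $r\to0$, the largest radius of a ball meeting a fixed bounded set tends to zero in probability. By the mean ergodic theorem, for continuous compactly supported $\zeta$,
$$\sum_B\zeta(z_B)[\xi^r,\xi'^r]_B\to\langle\xi,\xi'\rangle\int\zeta\quad\text{in probability}.\tag{13}$$

**Lemma 7.** *Let $r\to0$. Along a subsequence, the following hold almost surely.*

1. *For every $\eta>0$, there are Lipschitz maps $\Psi_r$, converging locally uniformly to the identity, such that*
$$\limsup\sum_B\zeta(z_B)\big[D(f\circ\Psi_r),D(f\circ\Psi_r)\big]_B\le(\sigma_0+\eta)\int\zeta|\nabla f|^2$$
*for all smooth $f$ and all continuous compactly supported $\zeta\ge0$.*
2. *If $V$ is bounded and open, and Lipschitz functions $f_r$ converge to $f$ in $L^2(V)$, then*
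$$\liminf\sum_{B\subset V}[Df_r,Df_r]_B\ge\sigma_0\sup_{X\in C_c^\infty(V;\mathbb R^d)}\int\big(-2f\operatorname{div}X-|X|^2\big).$$

*Proof.* Let $g_l$ be admissible with slope the $l$-th basis vector, and abbreviate the corresponding $J_p$ by $J_l$. Put $\Psi=(g_1,\dots,g_d)$ and $\Psi_r=r\Psi(\cdot/r)$. By stationarity, $\Psi_r(x)\to x$ in probability for each $x$. The convergence is locally uniform because the maps are uniformly Lipschitz.

For smooth $f$, the mean value theorem and the double-integral formula for the variance give
$$\big\|D(f\circ\Psi_r)-\nabla f(z_B)\cdot D\Psi_r\big\|_{L^2(B)}\le o(1)\,\|D\Psi_r\|_{L^2(B)},\tag{14}$$
uniformly over balls meeting a bounded set. Choose the $g_l$ so that $Dg_l$ is close enough to $J_l$. Part 1 then follows from (11), (13) and (14).

For part 2, we may assume that the energies are bounded. Truncation decreases the energy and can be removed at the end for each fixed $X$. So we may also assume that the $f_r$ are uniformly bounded. We claim that, for $\zeta\in C_c^\infty(V)$,
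$$\sum_B\zeta(z_B)[J_j^r,Df_r]_B\to-\sigma_0\int f\,\partial_j\zeta.\tag{15}$$

Let $\zeta_r=\zeta\circ\Psi_r$ on $V$, extended by zero. For small $r$, it is supported in a fixed compact subset of $V$. Lemma 6, applied to $\zeta_rf_r$, gives
$$\sum_B(\zeta_r)_B\,[J_j^r,Df_r]_B=-\sum_B[J_j^r,f_rD\zeta_r]_B .$$
We have $(\zeta_r)_B=\zeta(z_B)+o(1)$ uniformly. By (13) and the Cauchy–Schwarz inequality, the left side therefore differs from the sum in (15) by $o(1)$. By (14) and the uniform continuity of $\nabla\zeta$, the right side equals
$$-\sum_l\int Y_{jl}(x/r)\,\partial_l\zeta(x)f_r(x)\,dx+o(1),\qquad Y_{jl}(x)=\sum_{B\in\Pi,\ B\ni x}R_B^{-b}J_{j,B}(x)(Dg_l)_B(x).$$

The field $Y_{jl}$ is stationary and integrable, and its mean is $\sigma_0\delta_{jl}$ by (11). Apply the ergodic theorem to $Y_{jl}$ and to $|Y_{jl}|\mathbf 1\{|Y_{jl}|>n\}$ for each integer $n$. This shows that $Y_{jl}(\cdot/r)$ is uniformly integrable on $V$ and converges weakly in $L^1(V)$ to its mean. Since $f_r$ is bounded and converges in measure, (15) follows.

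Finally, put $\xi_B=\sum_jX_j(z_B)J^r_{j,B}$. Sum the inequality
$$[Df_r,Df_r]_B\ge2[\xi,Df_r]_B-[\xi,\xi]_B$$
over $B\subset V$, and use (15), (13) and (11). ∎

### A.6 The Anomalous Phase

*Proof of Theorem 1 for $s+b<2$.* Now $H\to0$, and $\Lambda_N=\varepsilon^2k^\kappa=\varepsilon^bH^\kappa$. Put
$$r=H^{1/s},\qquad\widetilde{\mathcal E}=H^{1-\kappa}\mathcal E_H=r^{b-2}\sum_{(z,R)}w(z)\alpha(z)^bR^{-b}\operatorname{Var}(\,\cdot\,;B(z,R)),$$
where the sum is over the soup. The largest radius in the soup tends to zero in probability. We prove (C), (L) and (U) for $\widetilde{\mathcal E}$, with $\sigma=\bar\omega\sigma_0$ and $\mathcal F(f)=\sigma\int K|\nabla f|^2$.

**(C).** For $z\in Z_r$, let $\delta_z$ be the largest $\delta\in\{1,\frac12,\frac14,\dots\}$ with the following property: every $y\in B(z,8r)$ is within $\delta r$ of the center of a soup ball with radius in $(10\delta r,20\delta r]$. As in (1),
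$$\mathbb P(\delta_z<\delta)\le C\delta^{-d}\exp(-c\delta^{-s}).$$
So the variables $Y_z=\delta_z^{-2d}$ have uniformly bounded moments of every order. Each depends only on the balls centered in $B(z,9r)$.

Cover $B(z,6r)$ by the $n\le C\delta_z^{-d}$ balls $B(y,\delta_zr)$, $y\in Z_{\delta_zr}$, that meet it. Their intersection graph is connected. Compare the means over the balls $B(y,6\delta_zr)$ along paths in this graph. This gives
$$\operatorname{Var}(g;B(z,6r))\le Cn^2\sum_y\operatorname{Var}(g;B(y,6\delta_zr))\le CY_z\,r^2\,\widetilde{\mathcal E}_z(g),$$
where $\widetilde{\mathcal E}_z$ is the contribution of the soup balls inside $B(z,30r)$. By bounded overlap, $\sum_z\widetilde{\mathcal E}_z\le C\widetilde{\mathcal E}$.

Fix $p$ with $\max(1,2d/(d+2))<p<2$. Markov's and Chebyshev's inequalities give, whp,
$$\max_zY_z\le1/r,\qquad r^d\sum_zY_z^{p/(2-p)}\le C .$$
By (4), (5) and Hölder's inequality,
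$$\|g-P_rg\|^2\le Cr\,\widetilde{\mathcal E}(g),\qquad\|\nabla P_rg\|_{L^p}^2\le C\,\widetilde{\mathcal E}(g).\tag{16}$$
The embedding $W^{1,p}\subset L^2$ is compact, which proves (C).

**Localization.** Fix $\eta>0$. Every $x_0$ has a normal coordinate neighborhood $U$ on which the chart distorts distances and volumes by a factor of at most $1+\eta$, and on which $\rho,\alpha,w$ vary by at most that factor.

Thin the soup over $U$ to a homogeneous process, and divide its radii by $1+\eta$. Separately, add independent balls to make it homogeneous, and multiply the radii by $1+\eta$. Extend both processes independently to $\mathbb R^d$. We obtain Euclidean soups with the laws of $r_-\Pi$ and $r_+\Pi$, where
$$r_\pm^s=(1+O(\eta))\,H\rho(x_0)\alpha(x_0)^\gamma .$$
Over compact subsets of $U$, each ball of the first lies in its own ball of the original soup. Each ball of the original soup lies in its own ball of the second.

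By monotonicity of the variance, the terms of $\widetilde{\mathcal E}$ are bounded below and above by the corresponding Euclidean terms $[Dg,Dg]_B$, multiplied by
$$(1+O(\eta))\,\bar\omega\,w^2\rho\,\alpha^b(\rho\alpha^\gamma)^\kappa(x_0)=(1+O(\eta))\,\bar\omega K(x_0).$$
The equality uses $b+s\kappa=2$. This is the step that produces the anomalous exponent.

**(U).** Let $f$ be smooth. Cover $\mathcal S$ by finitely many such neighborhoods $U_l$, with a smooth partition of unity $(\phi_l)$. In each chart, let $\Psi_l$ be the map of Lemma 7 for the larger Euclidean soup. Near the support of $\phi_l$, define
$$g_l=f\circ\Psi_l,\qquad\theta_l=\frac{\phi_l\circ\Psi_l}{\sum_{l'}\phi_{l'}\circ\Psi_{l'}},$$
and extend $\phi_l\circ\Psi_l$ and $\theta_l$ by zero. Put $g=\sum_l\theta_lg_l$.

Then $g_l\to f$, $\theta_l\to\phi_l$ and $g\to f$ uniformly. Part 1 of Lemma 7 bounds the energy of each $\phi_l\circ\Psi_l$, so $\widetilde{\mathcal E}(\theta_l)=O(1)$. For $x,y$ in one soup ball,
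$$g(x)-g(y)=\sum_l\theta_l(x)\big(g_l(x)-g_l(y)\big)+\sum_l\big(\theta_l(x)-\theta_l(y)\big)\big(g_l(y)-f(y)\big).$$
The second sum has energy $o(1)$. By convexity, the square of the first is at most $\sum_l\theta_l(x)(g_l(x)-g_l(y))^2$.

Choose continuous $\zeta_l\ge0$, supported near the support of $\phi_l$, with $\zeta_l>\phi_l$ on that support and $\sum_l\zeta_l\le1+\eta$. Eventually $\theta_l\le\zeta_l(z_B)$ on every soup ball $B$. Lemma 7 and the localization give
$$\limsup\widetilde{\mathcal E}(g)\le(1+O(\eta))\,\bar\omega(\sigma_0+\eta)\int K|\nabla f|^2 .$$
This proves (U).

**Positivity.** Apply (16) to the functions $g$ just constructed for a non-constant $f$, and let $\eta\to0$. This gives
$$0<\|\nabla f\|_{L^p}^2\le C\sigma_0\int K|\nabla f|^2 .$$
Hence $\sigma_0>0$.

**(L).** Let $g^N\to f$ with bounded energy. Apply part 2 of Lemma 7 to the smaller Euclidean soup in each chart. Since $\sigma_0>0$, we get $f\in H^1(\mathcal S)$. For an open set $V$ compactly contained in a chart, the balls centered in $V$ contribute at least
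$$(1-O(\eta))\,\sigma\int_VK|\nabla f|^2$$
in the limit inferior. Sum over finitely many disjoint such sets that cover $\mathcal S$ up to arbitrarily small measure, and let $\eta\to0$. This proves (L).

Lemmas 4 and 2 complete the proof. ∎

### A.7 The Degree-Normalized Operators

*Proof of Proposition 1.* Choose $\delta\to0$ so slowly that $H\delta^{-\gamma}\to0$ and $\varepsilon/\delta\to0$. Whp, all radii are at most $\delta$.

Condition on $(x_i,W_i)$ with $R_i\le\delta$. Then $k\mathsf d_i$ is a sum of independent bounded variables. Nodes farther than $\delta$ from $x_i$ contribute $O(H\delta^{-s})=o(k)$ to its mean. Within distance $\delta$, the functions $\rho,\alpha,\varrho$ are constant and volumes are Euclidean, up to factors $1+o(1)$. Chernoff's bound and a union bound give, uniformly in $i$,
$$\mathsf d_i=(1+o(1))\,v_d\,\frac{q(x_i)}{\varrho(x_i)}\,\psi(W_i),\qquad\psi(t)=\mathbb E\max(t,W)^d=t^d+\frac ds\,t^{-s}.$$

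The operator $\mathbf L^{a,a'}_\varrho$ has weights $\beta_i=\varrho(x_i)^{-1}\mathsf d_i^{-a}$ and masses $m_i=\beta_i\mathsf d_i^{a'}$. So the first condition of Definition 2 holds with
$$w=\varrho^{-1}(v_dq/\varrho)^{-a},\qquad\omega=\psi^{-a},\qquad b=da .$$
The second condition holds because $0\le a'\le1$ and $c\le\mathsf d_i\le C\deg(i)/k$. The third is the law of large numbers, since $\mathbb E\,\psi(W)^{a'-a}<\infty$. It yields the stated $m$, and substituting $w$ into Theorem 1 yields the stated $K$. ∎

*Proof of Corollaries 1 and 2.* For $\varrho=\rho$ and $\alpha=1$, Proposition 1 gives $K\propto\rho^{\kappa-1}$ and constant $m$. Moreover, $\kappa=1$ exactly when $s+da>2$. This proves Corollary 1.

For Corollary 2, suppose first that $\gamma>2$ and $a=1$. Then $s+da>2$, so $\kappa=1$. Suppose next that $\gamma<2$. Then $a=(s+2)/(2s+1)$ lies in $(1,2)$ and satisfies $s+a<2$, so $\kappa=(2-a)/s$. In both cases, $\kappa-2a=-1$.

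With $\varrho=1$ and $a'=a-1$, Proposition 1 therefore gives
$$K\propto\alpha^{2-d},\qquad m\propto\alpha^{-d},$$
with constants independent of $\rho$. These are the energy coefficient and the volume density of the metric with lengths divided by $\alpha$. ∎
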